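# The value of moment information in density and distribution function estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the first $q=2m$ power moments of a scalar random variable are known and that a sample of size $n$ is observed. This paper determines how accurately the distribution can be estimated when $q$ grows. The moments are assumed to be those of a positive density on the line, with all moments finite and a score of polynomial growth. If the moment problem is determinate, they asymptotically fix the characteristic function up to an explicit frequency $T_m$, and no further. This yields the exact asymptotic minimax risk for the density over Sobolev balls, for every sequence $m\to\infty$. If the problem is indeterminate, even all the moments together do not improve the rate. For the distribution function, the minimax risk is asymptotic to $1/(\pi nT_m)$ when $n^\varepsilon\le T_m\le n^{1-\varepsilon}$. With normal moments this is below the semiparametric efficiency bound by a factor $\sqrt2$. At the normal law, with $q\to\infty$ and $q\le n$, that bound equals the local minimax risk asymptotically if and only if $q\le(1/2+o(1))\log n$.

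Keywords: kernel density estimation, moment conditions, generalised empirical likelihood, Pinsker constant, Hamburger moment problem.

JEL Classification: C14

AMS subject classification: 62G07, 62G20, 44A60

## 1 Introduction

Theory or census records often supply population moments that could be used alongside a sample. Let $X_1,\ldots,X_n$ be independent copies of a real random variable $X$, and suppose it is known that

$$\mathrm E[g(X)]=0,\qquad g(x)=(x-\mu_1,\ldots,x^q-\mu_q)^{\mathsf T},\qquad q=2m. \tag{1}$$

Chen (1997) incorporates moment conditions into a kernel density estimator (KDE) through empirical likelihood weights; see also Hall and Presnell (1999). Oryshchenko and Smith (2013, 2019) treat generalised empirical likelihood (GEL) weights and estimated parameters. For fixed $q$, the mean integrated squared error (MISE) falls by a term of order $1/n$, which is negligible next to the MISE itself. For the distribution function, reweighting attains the semiparametric efficiency bound (Qin and Lawless, 1994; Brown and Newey, 1998).

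These results leave two questions open. How many moments are needed for a first-order gain in density estimation? And does the efficiency bound still measure their value when there are many of them?

This paper answers both questions for (1). The answers depend on a single frequency, computable from the moments. Below it the moments determine the characteristic function, and above it the sample is needed. This frequency can exceed the one implicit in the efficiency bound, because the bound ignores the nonnegativity of the distribution in its tails.

Without moment conditions, exact minimax constants are due to Pinsker (1980), Efromovich and Pinsker (1982) and Golubev (1992), whose Bayesian method is used here. Recovery from moments without a sample has been studied on an interval (Pham Ngoc, 2007) and for Gaussian mixtures (Do and Dao, 2026); see also Ma, Wu, and Yang (2024). For exponential weights, the growth of orthogonal polynomials is classical (Rakhmanov, 1984; Levin and Lubinsky, 2001). For general determinate measures, Eichinger, Lukić, and Simanek (2021) identify their local scale of oscillation. The present problem requires control of all distributions with the given moments, with an error smaller than any power of that scale. I know of no earlier exact minimax result that combines a sample with a growing number of moments.

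Section 2 establishes the cut-off, and section 3 compares it with the GEL formulae. Section 4 gives the estimators and their minimax risks, and section 5 concludes. Proofs are collected in the Supplement.

The notation is as follows. $\mathcal P_k$ is the space of complex polynomials of degree at most $k$, and $\langle z\rangle=(1+|z|^2)^{1/2}$. The norm of $L^p(\mathbb R)$ is $\|\cdot\|_p$, with the subscript omitted when $p=2$. For a measure or function $\nu$, $\varphi_\nu(t)=\int e^{itx}d\nu(x)$. The squared Hellinger distance is $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$, with the usual extension to measures. The standard normal density and distribution are $\phi$ and $\Phi$.

## 2 Moment conditions and the cut-off frequency

**Assumption 1** The $\mu_j$ are the moments of a distribution $F_0$ with density $f_0>0$ on $\mathbb R$ such that (a) all moments are finite; and (b) $\log f_0$ is locally Lipschitz, with $|(\log f_0)'(x)|\le A_0\langle x\rangle^A$ almost everywhere, for some $A_0$ and $A\ge1$.

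Every finite mixture of nondegenerate normal densities satisfies Assumption 1. The assumption concerns the moment sequence only. The data may come from any member of $\mathcal M_m$, the set of all distributions satisfying (1). Put $\mathcal M_\infty=\bigcap_m\mathcal M_m$. The moment problem is *determinate* if $\mathcal M_\infty=\{F_0\}$.

Let $p_0,p_1,\ldots$ be the orthonormal polynomials of $f_0$, and write $\|Q\|_0^2=\int|Q|^2f_0$. Define

$$S_m(z)=\sum_{j=0}^m|p_j(z)|^2=\max_{Q\in\mathcal P_m,\ \|Q\|_0=1}|Q(z)|^2,\qquad T_m=\log S_m(i). \tag{2}$$

Both depend only on $\mu_1,\ldots,\mu_{2m}$. By Hamburger's criterion, $T_m\to\infty$ if and only if the problem is determinate (Akhiezer, 1965, ch. 2).

The number $T_m$ is also a population empirical likelihood criterion. If $Z$ is standard Cauchy, then

$$T_m=\max\left\{\mathrm E\log\left(1+\lambda^{\mathsf T}g(Z)\right):\ 1+\lambda^{\mathsf T}g\ge0\text{ on }\mathbb R\right\}. \tag{3}$$

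Write $T_m^-=T_m-T_m/\log T_m$ and $\Delta_m(t)=\sup_{F\in\mathcal M_m}|\varphi_F(t)-\varphi_{F_0}(t)|$.

**Theorem 1** *Let Assumption 1 hold and let the moment problem be determinate. Then, for all $N,\varepsilon>0$, as $m\to\infty$,*

$$\sup_{|t|\le T_m^-}\Delta_m(t)=O(T_m^{-N}),\qquad\sup_{|t|\ge(1+\varepsilon)T_m}|\Delta_m(t)-1|\to0. \tag{4}$$

## 3 Generalised empirical likelihood

Let $\Omega=\int gg^{\mathsf T}f_0$ and $b(x)=\int_{-\infty}^xgf_0$. For fixed $q$, the MISE reduction in Oryshchenko and Smith (2013, Theorem 1) is $C_q/n$. The integrated efficiency bound for the distribution function is $V_q/n$. Here

$$C_q=\int g^{\mathsf T}\Omega^{-1}g\,f_0^2=\int(S_q-1)f_0^2,\qquad V_q=\int\left[F_0(1-F_0)-b^{\mathsf T}\Omega^{-1}b\right]dx.$$

**Theorem 2** *Under the conditions of Theorem 1, as $q\to\infty$,*

$$C_q\sim T_q/(2\pi),\qquad V_q\sim2/(\pi T_q).$$

The proof shows that projection on the moment indicators removes the frequencies below $T_{2m}/2$. By Theorem 1, the same moments determine the frequencies below $T_m$. The two cut-offs can differ substantially.

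**Example 1** For $f_0=\phi$, Plancherel's identity gives $\int p_j^2\phi^2=\Gamma(j+1/2)/(2\pi j!)$. Hence $C_q\sim\sqrt q/\pi$ and $T_m\sim2\sqrt m$. The GEL cut-off is asymptotic to $\sqrt q$, and the true one to $\sqrt{2q}$. □

**Example 2** For $f_0(x)=\frac12\operatorname{sech}(\pi x/2)$, the Meixner–Pollaczek recurrence $xp_j=(j+1)p_{j+1}+jp_{j-1}$ gives $p_j(i)=i^j$. Thus $T_m=\log(m+1)$, asymptotically twice the GEL cut-off. □

**Example 3** By (3) and Jensen's inequality, $T_m$ is at most the Kullback–Leibler divergence of the Cauchy law from $f_0$. For $f_0\propto\exp(-\langle x\rangle^\delta)$ with $0<\delta<1$, this is finite. The problem is then indeterminate, in agreement with Krein's criterion. □

### 3.1 Computational aspects

If $T_m\ge n^\varepsilon$ and the data come from $f_0$, then with probability approaching one no probability weights on the sample satisfy (1). To see this, fix $\delta<\varepsilon/(A+1)$ and put $R=n^\delta$. Since all moments are finite, $\max_i|X_i|\le R$ with probability approaching one. The bounds (S1) in the Supplement give $m\ge cn^\varepsilon$ and, for large $n$,

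$$\mu_{2m}\ge(2R)^{2m}\exp(-CR^{A+1})>R^{2m}.$$

A different way of using the moments is therefore required.

## 4 Moment-based KDE

### 4.1 Density

For an integer $s\ge1$, let $\mathcal F_m$ be the set of densities $f\in\mathcal M_m$ whose weak derivative satisfies $\|f^{(s)}\|^2\le L$. Put

$$J_m=\inf_{f\in\mathcal M_m}\|f^{(s)}\|^2,\qquad L_0=L-J_\infty.$$

In the determinate case $J_\infty=\|f_0^{(s)}\|^2$. Define

$$r_n(T)=\min_{h>0}\left\{L_0h^{2s}+\frac1{\pi n}\int_T^\infty\left(1-(ht)^s\right)_+^2dt\right\}. \tag{5}$$

Choose a density $f_m\in\mathcal M_m$ with $\|f_m^{(s)}\|^2\le J_m+1/m$. Set $T^*=T_m^-$ if $T_m\ge n^{1/(4s+2)}$, and $T^*=0$ otherwise. With $\varphi_n$ the empirical characteristic function, define $\tilde f$ by

$$\varphi_{\tilde f}=W\varphi_n+(1-W)\varphi_{f_m},\qquad W(t)=(1-|ht|^s)_+1\{|t|>T^*\}. \tag{6}$$

Here $h$ solves (5) with $T^*$ and $L-J_m$ in place of $T$ and $L_0$. Thus $\tilde f$ is a KDE with a band-pass kernel, plus a term computed from the moments. It uses only the data, $\mu_1,\ldots,\mu_{2m}$, $s$ and $L$.

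**Theorem 3** *Let Assumption 1 hold and let $L>J_\infty$. For every sequence $m=m_n\to\infty$,*

$$\inf_{\hat f}\sup_{f\in\mathcal F_m}\mathrm E_f\|\hat f-f\|^2\sim r_n(T_m),$$

*where the infimum is over all estimators. This risk is attained by (6), and also by an estimator with values in $\mathcal F_m$. If the moment problem is indeterminate, the result holds with $m=\infty$ and $T_\infty=\lim T_m$ as well.*

In particular, a proper density that satisfies (1) exactly can be asymptotically minimax.

There are three regimes. If $T_m=o(n^{1/(2s+1)})$, then

$$r_n(T_m)\sim\left[(2s+1)L_0\right]^{1/(2s+1)}\left[\frac{s}{\pi(s+1)n}\right]^{2s/(2s+1)}.$$

This is Pinsker's risk, and the only first-order effect of the moments is to replace $L$ by $L_0$. An indeterminate problem always falls in this regime. If $T_m\asymp n^{1/(2s+1)}$, the constant falls further. If $T_m/n^{1/(2s+1)}\to\infty$, the rate improves and $r_n(T_m)\sim L_0T_m^{-2s}$. The transition occurs at $q\asymp n^{2/(2s+1)}$ in Example 1 and at $\log q\asymp n^{1/(2s+1)}$ in Example 2.

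An unknown location $\beta$ is easily accommodated. Suppose $\mu_1=0$ and the density is $f(\cdot-\beta)$ with $f\in\mathcal F_m$. In (6), translate $f_m$ by the sample mean $\bar X$. The result differs from the known-$\beta$ estimator by at most $|\bar X-\beta|\,\|f_m'\|$ in norm. The minimax risk is therefore still asymptotic to $r_n(T_m)$, provided $T_m=o(n^{1/(2s)})$.

### 4.2 Distribution function

No smoothness is needed here. Take any $F_1\in\mathcal M_m$, and let $\tilde F-F_1$ be the square-integrable function with Fourier transform

$$it^{-1}\left[\varphi_n(t)-\varphi_{F_1}(t)\right]1\{|t|>T_m^-\}. \tag{7}$$

**Theorem 4** *Let Assumption 1 hold and let $n^\varepsilon\le T_m\le n^{1-\varepsilon}$ for some $\varepsilon>0$. Then*

$$\inf_{\hat F}\sup_{F\in\mathcal M_m}\mathrm E_F\|\hat F-F\|^2\sim\frac1{\pi nT_m},$$

*and $\tilde F$ attains this risk.*

The efficiency bound at $F_0$ is $V_q/n\sim2/(\pi nT_{2m})$. The worst-case risk of $\tilde F$ over the whole model is thus below that bound by a factor $\sqrt2$ in Example 1, and by a factor $2$ in Example 2.

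### 4.3 Gaussian data

The efficiency bound is valid for fixed $q$, so it must fail at some intermediate rate of growth. For the normal law the transition can be located exactly. For $\ell\in[0,\infty]$ define

$$\vartheta(\ell)=\min_{a>0}\left\{\frac1a+\frac a4\left(1+\frac{2\omega-\sin2\omega}{\pi}\right)\right\},\qquad\omega=\arccos\min\left(1,\frac{\sqrt{2/\ell}}a\right). \tag{8}$$

Since $1/a+a/4\ge1$ with equality only at $a=2$, one has $\vartheta(\ell)=1$ for $\ell\le1/2$ and $\vartheta(\ell)>1$ for $\ell>1/2$. Also $\vartheta(\infty)=\sqrt2$.

**Theorem 5** *Let $f_0=\phi$, $q=2m\to\infty$, $q\le n$ and $q/\log n\to\ell\in[0,\infty]$. Put $\mathcal N_n=\{F\in\mathcal M_m:nH^2(F,\Phi)\le q\}$. Then*

$$\inf_{\hat F}\sup_{F\in\mathcal N_n}\mathrm E_F\|\hat F-F\|^2\sim\frac1{\pi n\,\vartheta(\ell)\sqrt q}\sim\frac1{\vartheta(\ell)}\cdot\frac{V_q}n.$$

This is a local result, and the estimator used to prove its upper bound depends on the centre $\Phi$.

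The threshold has a simple interpretation. The weighted polynomials $P\sqrt\phi$, $P\in\mathcal P_q$, are concentrated on $|x|\le2\sqrt q$. The sample covers $|x|\le\sqrt{2\log n}$. Once $q>\frac12\log n$, the first interval is the wider one, and the perturbations underlying the efficiency bound would make the density negative in its tails.

## 5 Conclusions

Under Assumption 1, the first-order value of many power moments is governed by the frequency $T_m$. They improve the rate of density estimation exactly when $T_m$ is of larger order than the reciprocal of the usual bandwidth. Nonnegativity can make them more informative than the efficiency bound indicates, and for normal data this starts at $\frac12\log n$ moments. Multivariate data, restricted supports and moments measured with error are not covered.

---

# Supplement

Write $T=T_m$, $\bar T=T+2$, $z=x+iy$, $\bar Q(z)=\overline{Q(\bar z)}$ and $\gamma=1/(4A+4)$. On the real line, $|Q|^2$ is identified with the polynomial $Q\bar Q$.

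The positive constants $C,c$ never depend on $m$ or $n$. In Lemmas 1–5 they depend on $f_0$ only through $A$, $A_0$ and upper bounds on its moments.

Assumption 1 implies

$$\begin{gathered}f_0(u)\ge cf_0(x)\quad\text{for }|u-x|\le\langle x\rangle^{-A}/4,\\ f_0\le C,\qquad\log(1/f_0(x))\le C\langle x\rangle^{A+1},\qquad T\le Cm.\end{gathered} \tag{S1}$$

The first bound follows from (b), and the second from the first and Markov's inequality. Chebyshev's inequality gives $f_0\ge c$ at some point of a fixed interval, so (b) gives the third. The last follows from $f_0\ge c$ on $[-1,1]$ by comparison with Legendre polynomials.

## S1 Proof of Theorem 1

### S1.1 Growth of polynomials

The first lemma is a half-plane version of the Bernstein–Szegő construction (Szegő, 1975).

**Lemma 1** *Let $\Lambda$ be a linear functional on $\mathcal P_{2m}$, real on real polynomials, with $\frac12\|Q\|_0^2\le\Lambda(|Q|^2)\le2\|Q\|_0^2$ on $\mathcal P_m$. Let $D\in\mathcal P_m$ maximise $|D(i)|$ subject to $\Lambda(|D|^2)=1$. Put $B(z)=\sqrt\pi(z+i)D(z)$, and $\sigma=|B|^{-2}$ on $\mathbb R$.*

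*(a) Each zero of $D$ equals $a+b(a-i)/\langle a\rangle^2$, where $a\in\mathbb R$ and $b=\Lambda((x-a)^2|D_1|^2)>0$ for some $D_1\in\mathcal P_{m-1}$ with $\Lambda(|D_1|^2)=1$.*

*(b) $\int P\sigma=\Lambda(P)$ for $P\in\mathcal P_{2m}$.*

*(c) Let $U\ge0$ be the Poisson integral of $\log^+|B|^2$. Then $U(i)=T+O(1)$, and*

$$\log|B(z)|^2\le U(z)\le\log|B(z)|^2+\log(1+1/y)\qquad(y>0), \tag{S2}$$

$$\log|B(z)|^2\le C\bar T\langle x\rangle^2\qquad(|y|\le1). \tag{S3}$$

*Proof.* $D$ is the normalised reproducing kernel at $i$, so $\Lambda(Q\bar D)=Q(i)/D(i)$ for $Q\in\mathcal P_m$. It has degree $m$, because the $m$-th orthogonal polynomial has only real zeros.

(a) Write $D$ as a multiple of $(z-z_0)D_1$ with $\Lambda(|D_1|^2)=1$, and put $a=\Lambda(x|D_1|^2)$. Taking $Q=(z-i)D_1$ gives $b+(a-i)(a-\bar z_0)=0$, which is the claim. In particular, all zeros lie in the open lower half-plane.

(b) $Q/D$ is bounded and analytic in the upper half-plane, so

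$$\int Q\bar D\sigma=\frac1\pi\int\frac{Q}{D}\frac{dx}{1+x^2}=\frac{Q(i)}{D(i)}=\Lambda(Q\bar D).$$

By conjugation the same identity holds on $D\mathcal P_m$. Since $D$ and $\bar D$ are coprime and of degree $m$, a dimension count gives $D\mathcal P_m+\bar D\mathcal P_m=\mathcal P_{2m}$.

(c) $B$ has no zeros in the closed upper half-plane, so $\log|B|^2$ is its own Poisson integral there. Hence $U-\log|B|^2$ is the Poisson integral of $\log^+\sigma\le\log(1+\sigma)$. Jensen's inequality and $\int\sigma\le2$ give (S2). Also $\log|B(i)|^2=T+O(1)$ by (2).

For $|y|\le1$, the location of the zeros gives $|B(z)|\le|B(x+i)|$. Comparison of Poisson kernels gives $U(x+i)\le2\langle x\rangle^2U(i)$, and (S3) follows. ∎

Except in Lemma 5, $D$, $B$ and $U$ now refer to $\Lambda(P)=\int Pf_0$. For $Q\in\mathcal P_m$, the function $Q/B$ belongs to the Hardy space of the upper half-plane and has norm $\|Q\|_0$. Cauchy's formula gives

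$$|D(z)|^2\le S_m(z)\le|B(z)|^2/(4\pi y)\qquad(y>0). \tag{S4}$$

To verify (3), note that the admissible polynomials $1+\lambda^{\mathsf T}g$ are exactly the $|Q|^2$ with $Q\in\mathcal P_m$, $\|Q\|_0=1$ and no zeros in the open upper half-plane. For these, $\mathrm E\log|Q(Z)|^2=\log|Q(i)|^2$, and $D$ attains the maximum.

**Lemma 2** *For real $x$,*

$$S_m(x)f_0(x)\le C\bar T\langle x\rangle^{A+2}. \tag{S5}$$

*For $y>0$ and $R\ge2\langle z\rangle$,*

$$|U(z)-yT|\le C\left\{\langle x\rangle^{A+1}+(1+y)\log\bar T+yR^A+y\bar T\langle z\rangle/R\right\}. \tag{S6}$$

*Proof.* The $p_j$ have real zeros, so $S_m(x+iy)$ increases with $|y|$. Let $Q\in\mathcal P_m$ with $\|Q\|_0=1$. By (S3) and (S4), $\log|Q|\le M=C\bar T\langle x\rangle^2$ on the unit disc about $x$.

Put $r=\langle x\rangle^{-A}/4$. The Taylor polynomial $Q_1$ of $Q$ at $x$, of degree $\lceil M\rceil$, differs from $Q$ by at most one on $[x-r,x+r]$. The orthonormal Legendre polynomials on $[-1,1]$ are at most one in modulus at the origin. Together with (S1), this gives

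$$|Q_1(x)|^2\le\frac{M+2}r\int_{x-r}^{x+r}|Q_1|^2\le\frac{CM}{rf_0(x)},$$

which proves (S5).

Since $|B(u)|^2\le\pi\langle u\rangle^2S_m(u)$ on $\mathbb R$, (S5) and (S1) imply

$$\log^+|B(u)|^2\le C\left(\log\bar T+\langle u\rangle^{A+1}\right).$$

Split the Poisson integral as $U=U_1+U_2$, according to $|u|\le R$ and $|u|>R$. The inequality $\langle u\rangle^{A+1}\le C(\langle x\rangle^{A+1}+|u-x|^{A+1})$ yields

$$U_1(z)\le C\left(\log\bar T+\langle x\rangle^{A+1}+yR^A\right).$$

The same estimate at $i$ gives $U_2(i)=T+O(\log\bar T+R^A)$. Also $U_2(i)\le C\bar T$. For $|u|>R$ one has $(1+u^2)/|u-z|^2=1+O(\langle z\rangle/R)$. Thus $U_2(z)=yU_2(i)[1+O(\langle z\rangle/R)]$, and (S6) follows. ∎

### S1.2 Low and high frequencies

**Lemma 3** *Let $k\in\{1,2\}$, $T\ge C$ and $|t|\le kT_m^-/2$. There is a $P\in\mathcal P_{km}$ such that, for all real $x$,*

$$|e^{itx}-P(x)|\le e^{-\sqrt T}\left(1+|D(x)|^k\right)+1\{|x|>T^\gamma/2\}.$$

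*Proof.* Let $\chi$ be the convolution of the indicator of $[-T^\gamma,T^\gamma]$ with the centred normal density of variance $T^{\gamma-1}$. It is entire, and

$$|\chi(u\pm i)|\le e^{T^{1-\gamma}/2}\chi(u),\qquad\int_{|u|>2T^\gamma}\chi\le Ce^{-T^{1+\gamma}/2},$$

$$0\le1-\chi(x)\le1\{|x|>T^\gamma/2\}+2e^{-T^{1+\gamma}/8}.$$

By Cauchy's formula,

$$e^{itx}\chi(x)=\frac1{2\pi i}\left(\int_{\mathbb R-i}-\int_{\mathbb R+i}\right)\frac{e^{it\zeta}\chi(\zeta)}{\zeta-x}d\zeta.$$

Discard the parts with $|\operatorname{Re}\zeta|>2T^\gamma$, at a cost of at most $C\exp(2T-T^{1+\gamma}/2)$. On the remaining upper segment, replace $1/(\zeta-x)$ by

$$\frac{1-(D(x)/D(\zeta))^k}{\zeta-x},$$

which is a polynomial in $x$. On the lower segment do the same with $\bar D$. This defines $P$.

Applying (S6) with $R=T^{3\gamma}$, and then (S2), gives $\log|D(\zeta)|^2=T+O(T^{1-2\gamma})$ on the upper segment. The replacement therefore costs at most

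$$CT^\gamma|D(x)|^k\exp\left(|t|-kT/2+CT^{1-\gamma}\right).$$

Since $|t|-kT/2\le-T/(2\log T)$, the result follows. ∎

**Lemma 4** *Fix $\chi\in C_c^\infty(\mathbb R)$ and $\varepsilon,N>0$. For $Q\in\mathcal P_m$ with $\|Q\|_0\le1$, put $Q_{[1]}=Q$ and $Q_{[2]}=Q\bar Q$. If $k\in\{1,2\}$ and $|t|\ge\max\{1,(1+\varepsilon)kT/2\}$, then*

$$\left|\int\chi(x)Q_{[k]}(x)e^{itx}dx\right|\le C_{\chi,\varepsilon,N}|t|^{-N}.$$

*Proof.* By conjugation, take $t>0$. For bounded $t$ the claim follows from (S1), so let $t$ be large. Put $\Psi(z)=Q_{[k]}(z)e^{itz}$, and note that $|Q_{[k]}|\le S_m^{k/2}$. By (S2), (S4), and (S6) with $R=t^\gamma$,

$$|\Psi(z)|\le t^Cy^{-1}e^{-cty}\qquad(x\in\operatorname{supp}\chi,\ 0<y\le1).$$

Use the standard almost analytic extension of $\chi$ and set

$$I(y)=\int\sum_{j=0}^J\chi^{(j)}(x)\frac{(iy)^j}{j!}\Psi(x+iy)dx.$$

Integration by parts gives $I'(y)=-i(iy)^J(J!)^{-1}\int\chi^{(J+1)}(x)\Psi(x+iy)dx$. Hence

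$$|I(0)|\le|I(1)|+\int_0^1|I'|\le C_Jt^{C-J},$$

where the exponent $C$ does not depend on $J$. Take $J$ large. ∎

### S1.3 Restoring the moment conditions

**Lemma 5** *Let $v$ be real, bounded and compactly supported. Suppose $\eta>0$ and $|\int v|Q|^2|\le\eta\|Q\|_0^2$ on $\mathcal P_m$. There is a $\sigma\ge0$ with $\int\sigma\le2$ such that, for any density $f_*\in\mathcal M_m$,*

$$f_v=(1-2\eta)f_*+v+2\eta\sigma \tag{S7}$$

*has integral one and satisfies (1). Moreover, $\|\sigma^{(j)}\|\le C_j\bar T^{3j+2}$ whenever $m\ge(A+4)(j+1)$. In the indeterminate case $m=\infty$ is allowed.*

*Proof.* Apply Lemma 1 to $\Lambda(P)=\int P(f_0-v/(2\eta))$. Part (b) gives the moment identities.

Consider a zero $z_0$ of $D$, written as in Lemma 1(a). By (S5), at least half the mass of $|D_1|^2f_0$ lies at distance at least $c\bar T^{-1}\langle a\rangle^{-A-2}$ from $a$. Thus $b\ge c\bar T^{-2}\langle a\rangle^{-2A-4}$.

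Now $|\operatorname{Im}z_0|=b/\langle a\rangle^2$ and $|a|\le|\operatorname{Re}z_0|$. So for real $x$, $B$ has no zero in the disc about $x$ of radius

$$\delta=c\bar T^{-2}\langle x\rangle^{-2A-6}.$$

On this disc $\log|B|^2$ is harmonic and at most $M=C\bar T\langle x\rangle^2$, by (S3). At $x+i\delta/2$ it is at least $-\log(1+2/\delta)\ge-M$, by (S2). Harnack's inequality bounds its modulus by $CM$ on the disc of radius $\delta/2$.

Interior derivative estimates then give $|(\log\sigma)^{(j)}(x)|\le C_jM\delta^{-j}$. Consequently

$$|\sigma^{(j)}(x)|\le C_j\bar T^{3j}\langle x\rangle^{(2A+8)j}\sigma(x).$$

The even moments of $\sigma$ up to order $2m$ are at most twice those of $f_0$. Hence $\|\sigma^{(j)}\|_1\le C_j\bar T^{3j}$ for $m\ge(A+4)j$. The stated bound follows from $\|\sigma^{(j)}\|^2\le\|\sigma^{(j)}\|_1\|\sigma^{(j+1)}\|_1$.

If $T_\infty<\infty$ and the hypothesis holds for all $m$, these bounds are uniform in $m$. A subsequence of the functions $\sigma$ then converges locally uniformly, and the limit obeys the same bounds. Each moment converges, because higher moments are bounded. ∎

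*Proof of Theorem 1.* For $F\in\mathcal M_m$, the measure $F-F_0$ annihilates $\mathcal P_{2m}$, and $\int|D|^2dF=1$. Lemma 3 with $k=2$ and Markov's inequality give

$$\Delta_m(t)\le4e^{-\sqrt T}+2\mu_{2j}(2T^{-\gamma})^{2j}\qquad(|t|\le T_m^-,\ j\le m).$$

Taking $j$ large and fixed proves the first claim.

For the second, fix $\delta>0$ and an integer $J\ge2$. Choose $\chi\in C_c^\infty$ with $0\le\chi\le(1-\delta)f_0$ and $\int\chi\ge1-2\delta$. For $|t|\ge(1+\varepsilon)T$, put

$$v(x)=2\chi(x)\sum_{j=1}^{J-1}(1-j/J)\cos(jtx).$$

Positivity of the Fejér kernel gives $v\ge-\chi$. By Lemma 4, Lemma 5 applies with $\eta\to0$ uniformly in $t$. With $f_*=f_0$, the function $f_v$ is then nonnegative for large $m$, and

$$\varphi_{f_v}(t)-\varphi_{F_0}(t)=(1-1/J)\int\chi+o(1)$$

uniformly in $t$. Let $J\to\infty$ and $\delta\to0$. Conversely, $\Delta_m(t)\le1+|\varphi_{F_0}(t)|=1+o(1)$. ∎

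## S2 Proof of Theorem 2

Use the lemmas with degree $q$ in place of $m$, so that $T=T_q$. Let $d(t)$ be the distance from $e^{it\cdot}$ to $\mathcal P_q$ in $L^2(f_0)$. Then $d(t)\le\min(1,C|t|)$.

The integrand of $V_q$ is the squared distance from $1_{(-\infty,x]}$ to $\mathcal P_q$. Plancherel's identity therefore gives

$$V_q=\frac1{2\pi}\int\frac{d(t)^2}{t^2}dt,\qquad\int S_qf_0^2=\frac1{2\pi}\int\left(1-d(t)^2\right)dt.$$

Lemma 3 with $k=1$ gives $d(t)=O(T^{-N})$ uniformly on $|t|\le T_q^-/2$. For $|t|\ge(1+\varepsilon)T/2$, Lemma 4 gives

$$\left(1-d(t)^2\right)^{1/2}=\sup_{Q\in\mathcal P_q,\ \|Q\|_0=1}\left|\int Qe^{itx}f_0\right|\le\|1-\chi/f_0\|_0+o(1).$$

The first term on the right can be made arbitrarily small. Thus $d\to1$ uniformly on this range. It follows that $V_q\sim2/(\pi T)$ and $\liminf C_q/T\ge1/(2\pi)$.

For the reverse inequality, fix $x$. Choose $0\le\chi\le1$ with $\chi(x)=1$, supported where $f_0\ge f_0(x)/(1+\varepsilon)$. Apply Fourier inversion to $\chi Q$, using Cauchy–Schwarz for $|t|\le(1+\varepsilon)T/2$ and Lemma 4 elsewhere. Uniformly over $\|Q\|_0=1$,

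$$|Q(x)|\le\left[(1+\varepsilon)T/(2\pi)\right]^{1/2}\|\chi Q\|+o(1).$$

Hence $\limsup S_q(x)f_0(x)/T\le1/(2\pi)$. The reverse Fatou lemma, with domination by (S5), completes the proof. ∎

## S3 Proofs of Theorems 3 and 4

### S3.1 A Bayes lower bound

**Lemma 6** *Let $f_*$ be a continuous density, and let $\Sigma\ge0$ be continuous with compact support in $(0,\infty)$. Let $\tau=\tau_n\to\infty$ and $\kappa=\kappa_n>0$ satisfy $n\kappa\to\alpha\in[0,\infty)$ and $\kappa\tau\log\tau\to0$. Fix an integer $s\ge1$ and $\varepsilon>0$. There are finitely many $\chi_a\in C_c^\infty(\{f_*>0\})$, independent of $n$, and sets $\mathcal V_n$ with the following properties for large $n$.*

*(a) Each $v\in\mathcal V_n$ is a sum of $O(\tau)$ terms $\theta\chi_a(x)\cos(tx+\omega)$, with $|\theta|\le C\sqrt\kappa$ and $t/\tau\in\operatorname{supp}\Sigma$. Uniformly in $v$,*

$$\|v\|_\infty\to0,\qquad\|v\|^2\le C\kappa\tau,\qquad\|v^{(s)}\|^2\le\kappa\tau^{2s+1}\left(\frac1\pi\int u^{2s}\Sigma\,du+\varepsilon\right).$$

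*(b) Let $f_v$ be densities with $nH^2(f_v,f_*+v)\to0$ uniformly in $v$. If $\|f_v-f_*-v\|^2=o(\kappa\tau)$ uniformly, the minimax MISE for the density over $\{f_v\}$ is at least*

$$\kappa\tau\left(\frac1\pi\int\frac{\Sigma}{1+\alpha\Sigma}du-\varepsilon\right).$$

*If $\|f_v-f_*-v\|_1^2=o(\kappa/\tau)$ uniformly, the minimax MISE for the distribution function is at least*

$$\frac\kappa\tau\left(\frac1\pi\int\frac{\Sigma}{1+\alpha\Sigma}\frac{du}{u^2}-\varepsilon\right).$$

*Proof.* Fix a small $\delta>0$. Choose disjoint compact intervals $I_a$ with $f_a=\min_{I_a}f_*>0$ and $1-\delta\le\sum_af_a|I_a|\le1$. Choose smooth $\chi_a$ supported in $I_a$, with $0\le\chi_a\le1$ and $\int\chi_a\ge(1-\delta)|I_a|$.

Let $e_{aj}$ be the real trigonometric orthonormal basis of $L^2(I_a)$, with frequencies $t_{aj}$. Retain those with $\Sigma_{aj}=\Sigma(t_{aj}/\tau)>0$, and put

$$v_\theta=\sum_{a,j}\theta_{aj}\chi_ae_{aj},\qquad\theta_{aj}=(\kappa f_a\Sigma_{aj})^{1/2}\xi_{aj}.$$

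The $\xi_{aj}$ are independent, with a common symmetric, compactly supported $C^1$ density of variance one and Fisher information at most $1+\delta$.

There are asymptotically $|I_a|/\pi$ basis functions per unit of frequency. Derivatives falling on $\chi_a$ contribute relative errors $O(1/\tau)$. Chebyshev's inequality therefore gives the bound on $\|v_\theta^{(s)}\|$ with probability approaching one. Hoeffding's inequality on a grid of mesh $\tau^{-2}$ gives $\|v_\theta\|_\infty\le C(\kappa\tau\log\tau)^{1/2}$, also with probability approaching one. Let $\mathcal V_n$ be the set of realisations satisfying both bounds. The rest of (a) holds for every $\theta$.

For (b), let $\zeta$ be smooth and equal to the identity near zero, with $|\zeta'|\le1$ and $|\zeta|\le\delta\min_af_a$. First suppose the data have density $p_\theta\propto f_*+\zeta(v_\theta)$. The Fisher information for $\theta_{aj}$ in one observation is the variance of the unnormalised score. It is therefore at most $(1-\delta)^{-2}/f_a$.

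The coefficient $\psi_{aj}=\int_{I_a}v_\theta e_{aj}$ satisfies $\partial\psi_{aj}/\partial\theta_{aj}=\int\chi_ae_{aj}^2\ge1-2\delta$. The van Trees inequality (Gill and Levit, 1995) bounds a Bayes risk below by the squared mean derivative, divided by the sum of the mean sample information and the prior information. Applied in each coordinate, with the others held fixed, it gives

$$\mathrm E(\hat\psi_{aj}-\psi_{aj})^2\ge(1-C\delta)\frac{\kappa f_a\Sigma_{aj}}{1+n\kappa\Sigma_{aj}}. \tag{S8}$$

Given $\hat f$, take for $\hat\psi$ the coefficients of $\hat f-f_*$, projected onto a ball of squared radius $C\kappa\tau$ containing every possible $\psi$. The loss is then $O(\kappa\tau)$.

For $v_\theta\in\mathcal V_n$ and large $n$, $H(p_\theta,f_{v_\theta})\le2H(f_*+v_\theta,f_{v_\theta})$. The two laws of the sample thus differ by $o(1)$ in total variation. Restricting to $\mathcal V_n$ and changing the law alters the expected loss by $o(\kappa\tau)$. By Bessel's inequality, the loss is at most $(\|\hat f-f_v\|+\|f_v-f_*-v\|)^2$. Summing (S8), with $\delta$ small, proves the density bound.

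For the distribution function, use the coefficients of $\int_{-\infty}^xv_\theta$ in the orthonormal system $-e_{aj}'/t_{aj}$. Integration by parts shows that their derivatives in $\theta_{aj}$ are at least $(1-3\delta)/t_{aj}$, since $\int\chi_ae_{aj}\to0$ uniformly.

Their sum of squares is $O(\kappa/\tau)$. Indeed, $Y_a=-\sum_j\theta_{aj}e_{aj}'/t_{aj}^2$ has squared norm $O(\kappa/\tau)$ on $I_a$, and

$$\int_{-\infty}^xv_\theta=\sum_a\left(\chi_a(x)Y_a(x)-\int_{-\infty}^x\chi_a'Y_a\right).$$

The same argument now applies, with an extra factor $t_{aj}^{-2}$ in (S8). ∎

### S3.2 Density

The near-minimisers $f_m$ are bounded in the Sobolev space of order $s$. A subsequence converges weakly and locally uniformly to some $f_*$. Uniform integrability gives $f_*\in\mathcal M_\infty$. Hence $J_m\uparrow J_\infty=\|f_*^{(s)}\|^2$.

For $f\in\mathcal F_m$ and $0<a<1$, convexity of $\mathcal M_m$ gives

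$$J_m\le(1-a)(J_m+1/m)+aL-a(1-a)\|(f-f_m)^{(s)}\|^2.$$

Take $a=m^{-1/2}$, or let $a\downarrow0$ if $m=\infty$. Then $\|(f-f_m)^{(s)}\|^2\le L_0+o(1)$ uniformly on $\mathcal F_m$.

Put $\tau=\max(T,n^{1/(2s+1)})$ and $\kappa=\tau^{-2s-1}$. Then $r_n(T)=\tau^{-2s}r(T/\tau,n\kappa)$, where

$$r(u_0,\alpha)=\min_{b>0}\left\{L_0b^{2s}+\frac1{\pi\alpha}\int_{u_0}^\infty(1-(bu)^s)_+^2du\right\}.$$

This function is positive and continuous on $[0,1]\times(0,1]$. It tends to $r(1,0):=L_0$ at $(1,0)$. Passing to subsequences, assume $T/\tau\to u_0$ and $n\kappa\to\alpha$. Necessarily $\max(u_0,\alpha)=1$.

*Upper bound.* For $|t|>T^*$ one has $|1-W(t)|\le|ht|^s$. Plancherel's identity gives

$$\mathrm E_f\|\tilde f-f\|^2\le\frac1{2\pi}\int_{|t|\le T^*}|\varphi_f-\varphi_{f_m}|^2+(L_0+o(1))h^{2s}+\frac1{\pi n}\int_{T^*}^\infty W^2.$$

If $T^*>0$, then $T\ge\sqrt\tau$, and the first term is $o(\tau^{-2s})$ by Theorem 1. The other terms sum to $(1+o(1))r_n(T^*)$. Since $T^*/\tau\to u_0$, this is $(1+o(1))r_n(T)$.

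Projection onto the $L^2$ closure of the convex set $\mathcal F_m$ cannot increase the loss. Moving a further $o(\tau^{-s})$ gives an estimator with values in $\mathcal F_m$.

*Lower bound.* Let $\Sigma\ge0$ be continuous with compact support in $(u_0,\infty)$, and suppose $\pi^{-1}\int u^{2s}\Sigma+\varepsilon<L_0$. Take $\mathcal V_n$ from Lemma 6. By Lemma 4, for any fixed $N$ and large $n$, every $v\in\mathcal V_n$ satisfies the hypothesis of Lemma 5 with $\eta=\tau^{-N}$.

Define $f_v$ by (S7). It is nonnegative, because $v\to0$ uniformly and is supported in a fixed compact subset of $\{f_*>0\}$. By Lemma 5, $f_v-f_*-v$ is $O(\tau^{3s+2-N})$ in both $L^1$ and Sobolev norm. Since $H^2$ is at most the $L^1$ distance, the density conditions of Lemma 6(b) hold for large $N$.

Further, $\int f_*^{(s)}v^{(s)}\to0$ uniformly, because $\|v^{(s)}\|$ is bounded and $\|v\|\to0$. Thus $f_v\in\mathcal F_m$ for large $n$, and

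$$\liminf\tau^{2s}\inf_{\hat f}\sup_{\mathcal F_m}\mathrm E\|\hat f-f\|^2\ge\frac1\pi\int\frac\Sigma{1+\alpha\Sigma}du.$$

If $\alpha=0$, concentrate $\Sigma$ just above $u_0=1$. The right side then approaches $L_0$.

If $\alpha>0$, let $b$ attain $r(u_0,\alpha)$, and put

$$\Sigma_*(u)=\alpha^{-1}\left((bu)^{-s}-1\right)_+1\{u>u_0\}.$$

The first-order condition for $b$ reads $\pi^{-1}\int u^{2s}\Sigma_*=L_0$. It implies

$$\frac1\pi\int\frac{\Sigma_*}{1+\alpha\Sigma_*}du=\frac1{\pi\alpha}\int_{u_0}^\infty(1-(bu)^s)_+du=r(u_0,\alpha).$$

Approximating $\Sigma_*$ from below by admissible $\Sigma$ proves Theorem 3. ∎

### S3.3 Distribution function

For $F\in\mathcal M_m$, Plancherel's identity gives

$$\mathrm E_F\|\tilde F-F\|^2\le\frac1{2\pi}\int_{|t|\le T_m^-}\frac{|\varphi_F-\varphi_{F_1}|^2}{t^2}dt+\frac1{\pi nT_m^-}. \tag{S9}$$

In the integral, $|\varphi_F-\varphi_{F_1}|\le C_N\min(|t|,T^{-N})$ by Theorem 1. The integral is therefore $O(T^{-N})$, which is negligible because $T\ge n^\varepsilon$.

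For the lower bound, use Lemma 6 with $f_*=f_0$, $\tau=T$, $\kappa=1/n$ and $\operatorname{supp}\Sigma\subset(1,\infty)$. Define $f_v\in\mathcal M_m$ by (S7) with $\eta=T^{-N}$. Its $L^1$ distance from $f_0+v$ is at most $6\eta$, so Lemma 6(b) applies. Letting $\Sigma\uparrow\infty$ on $(1,\infty)$ gives the constant $\pi^{-1}\int_1^\infty u^{-2}du=1/\pi$. This proves Theorem 4. ∎

## S4 Proof of Theorem 5

### S4.1 Auxiliary weights

Put $w(x)=\min(e^{-x^2/4},\sqrt n\,e^{-x^2/2})$. The densities proportional to $w$ and to $w^2$ satisfy Assumption 1 with $A=1$, uniformly in $n$. Let $T^{(1)}$ be the cut-off (2) for the first, with degree $m$. Let $T^{(2)}$ be that for the second, with degree $q$. The first step is to show that

$$T^{(1)}\sim T^{(2)}/2\sim\vartheta(\ell)\sqrt q. \tag{S10}$$

Let $P\in\mathcal P_q$ and $|x|=u\sqrt q$ with $u\ge4$. Chebyshev's bound for polynomials outside $[-\sqrt q,\sqrt q]$ gives

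$$|P(x)|w(x)\le\|Pw\|_\infty\exp\left\{q\left(\log2u+\tfrac12-u^2/4\right)\right\}\le\|Pw\|_\infty e^{-x^2/16}.$$

This holds for any weight between $e^{-x^2/2}$ and $e^{-x^2/4}$. In particular, the supremum is attained on $|x|\le4\sqrt q$. Combining this with (S5) and (S1) gives, for $P\in\mathcal P_q$ and $Q\in\mathcal P_m$,

$$\begin{gathered}\|Pw\|_1+\|Pw\|\le C\sqrt q\,\|Pw\|_\infty,\qquad\|Pw\|_\infty\le Cq^{5/4}\|Pw\|,\\ \||Q|^2w\|_\infty\le Cq^{5/2}\||Q|^2w\|_1.\end{gathered} \tag{S11}$$

Locally uniformly, $-q^{-1}\log w(u\sqrt q)$ converges to the even convex function

$$V(u)=u^2/4+(u^2-2/\ell)_+/4.$$

For $a>0$, let $G_a$ be the continuous function on $\mathbb C$ that equals $V$ on $[-a,a]$, is harmonic elsewhere, and is $\log|z|+O(1)$ at infinity.

The following facts are taken from Saff and Totik (1997, ch. I and secs. III.5, IV.1). For nonreal $z$, the limit

$$G(z)=\lim_{k\to\infty}k^{-1}\log\sup\{|Q(z)|:Q\in\mathcal P_k,\ |Q|\le e^{kV}\text{ on }\mathbb R\}$$

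exists and is the weighted extremal function. For even convex $V$, the equilibrium measure is supported on an interval $[-a_0,a_0]$, and $G=G_{a_0}$.

The maximum principle gives $G\le G_a$ for every $a$. The Green function and harmonic measure of an interval give

$$G_a(iy)=\operatorname{arsinh}(y/a)+\frac{y\sqrt{a^2+y^2}}\pi\int_{-a}^a\frac{V(u)\,du}{(u^2+y^2)\sqrt{a^2-u^2}}.$$

Therefore

$$\lim_{y\downarrow0}\frac{G(iy)}y=\min_{a>0}\left\{\frac1a+\frac a\pi\int_{-a}^a\frac{V(u)\,du}{u^2\sqrt{a^2-u^2}}\right\}=\vartheta(\ell),$$

where the last equality follows on substituting $u=a\cos\theta$.

Fix $0<y<1/4$ and $j\in\{1,2\}$. Let $S^{(j)}$ and $U^{(j)}$ correspond to $T^{(j)}$. By (S11) and the restriction of suprema to $|x|\le4\sqrt q$,

$$\log S^{(j)}(iy\sqrt q)=jqG(iy)+o(q).$$

By (S2) and (S4), the same holds for $U^{(j)}(iy\sqrt q)$. Now (S6), with $R=\sqrt{yq}$, yields

$$\left|\frac{jG(iy)}y-\frac{T^{(j)}}{\sqrt q}\right|\le C\sqrt y\left(1+\frac{T^{(j)}}{\sqrt q}\right)+o(1),$$

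with $C$ independent of $y$. Letting $n\to\infty$ and then $y\downarrow0$ proves (S10).

### S4.2 Upper bound

Let $F\in\mathcal N_n$, let $f$ be the density of its absolutely continuous part, and put $\nu=\sqrt n(F-\Phi)$. The function $e=\sqrt n(\sqrt\phi-\sqrt f)_+$ satisfies $\|e\|^2\le q$. The negative part of $\nu$ has density

$$\nu^-\le\min(\sqrt n\,\phi,\ 2e\sqrt\phi)\le2w(1+e).$$

Since $\nu$ annihilates $\mathcal P_q$, every nonnegative $P\in\mathcal P_q$ satisfies

$$\int P\,d|\nu|=2\int P\nu^-\le4\|Pw\|_1+4\sqrt q\,\|Pw\|.$$

Let $D$ correspond to $T^{(1)}$. By (S11), $\int|D|^2d|\nu|\le Cq^2$. Also $\int x^{2j}d|\nu|\le C_j\sqrt q$ for each fixed $j\ge0$.

Lemma 3 with $k=2$ now gives $|\varphi_\nu(t)|=O(q^{-N})$ for every $N$, uniformly over $\mathcal N_n$ and over $|t|\le T^{(1)}(1-1/\log T^{(1)})$. In addition, $|\varphi_\nu(t)|\le C\sqrt q\,|t|$.

Use (7) with $F_1=\Phi$ and this cut-off. The first term in (S9) is $o(1/(n\sqrt q))$. By (S10), the second is $(1+o(1))/(\pi n\vartheta(\ell)\sqrt q)$.

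### S4.3 Lower bound

Use Lemma 6 with $f_*=\phi$, $\tau=\vartheta(\ell)\sqrt q$, $\kappa=1/n$ and $\operatorname{supp}\Sigma\subset(1,\infty)$. By (S10), Lemma 4 with $k=1$ applies to the density proportional to $w^2$. For $v\in\mathcal V_n$, any fixed $N$ and large $n$, it gives

$$\left|\int vP\right|\le n^{-1/2}q^{-N}\|Pw\|\qquad(P\in\mathcal P_q).$$

By the Riesz representation there is a real $P_v\in\mathcal P_q$ with $\int PP_vw^2=\int Pv$ on $\mathcal P_q$ and $\|P_vw\|\le n^{-1/2}q^{-N}$. Put

$$f_v=\phi+v-P_vw^2.$$

It has the same moments as $\phi$ up to order $q$. By (S11) and $w\le C\sqrt n\,\phi$, one has $|P_v|w^2\le Cq^{5/4-N}\phi$. Also $|v|=o(1)\phi$, because $v$ has fixed compact support. Hence $f_v$ is a density in $\mathcal M_m$ for $N\ge2$ and large $n$.

Since $w^2\le C\phi$,

$$nH^2(f_v,\phi+v)\le Cq^{-2N},\qquad\|f_v-\phi-v\|_1^2\le Cn^{-1}q^{-2N}.$$

Finally, $nH^2(\phi+v,\phi)\le Cn\|v\|^2=O(\sqrt q)$, so $f_v\in\mathcal N_n$ for large $n$.

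Lemma 6(b), with $\Sigma\uparrow\infty$ on $(1,\infty)$, gives the matching lower bound. The last equivalence in Theorem 5 is $V_q\sim1/(\pi\sqrt q)$, which follows from Theorem 2 and Example 1. ∎
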